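\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}

\newtheorem{mypro}{Proposition}
\newtheorem{mytho}{Theorem}
\newtheorem{mydef}{Definition}

\def\bE{{\mathbb{E}}}
\def\bR{{\mathbb{R}}}
\def\bC{{\mathbb{C}}}
\def\cC{{\mathcal{C}}}
\def\cV{{\mathcal{V}}}
\def\eps{\varepsilon}
\def\tG{\tilde\Gamma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}

\title{Lagged Covariances of Multi-dimensional Elliptic Diffusions:\\ Characterization and Exact Realization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which matrix functions are lagged covariances of a stationary diffusion in $\bR^r$, $r\ge 2$, with smooth coefficients, invertible diffusion matrix and finite second moments. No growth condition is imposed on the coefficients. These functions are exactly the Fourier transforms of the spectral densities which dominate a positive multiple of $(1+\omega^2)^{-1}I$ and are lower semicontinuous once a null set is removed. Each of them is realized exactly, in the same dimension, by an SDE with real-analytic drift and constant scalar noise, and with finite moments of all orders when $r\ge3$. There are always infinitely many realizations, so no diffusion of the class is determined within the class by its lagged moments of order $\le2$. It also follows that any $r\ge2$ coordinates of a larger diffusion of this class have exactly the lagged covariances of a closed $r$-dimensional SDE.
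\end{abstract}

\section{Introduction}

Lagged covariances are standard statistics for calibrating and validating stochastic models of stationary data, in particular the reduced stochastic differential equations (SDEs) of multiscale dynamics \cite{MTV}. They are cheap to compute and stable under small perturbations of the data. For this reason Azencott, Ren and Timofeyev \cite{ART} build on them their estimators for an \emph{indirectly observed} diffusion $X_t\in\bR^r$, known only through an approximating process. Two questions underlie any such method. Which covariances can an SDE in dimension $r$ produce? And does the covariance determine the SDE? On the second question, \cite{ART} conjectures that when the coefficients depend analytically on finitely many parameters, these can be recovered from as many lagged moments of order $\le 2$.

The first question has classical answers at two extremes. General stationary processes realize every continuous positive definite function \cite{Cramer}. Gaussian Markov processes realize only matrix exponentials, and their coordinates have rational spectral densities \cite{Doob,LP}. For nonlinear diffusions we know only of partial results. Stationary scalar diffusions are reversible, so their covariances are mixtures of exponentials \cite{HST}, and they can have long memory \cite{CHC}. Diffusions with a given marginal law and exponential covariance are constructed in \cite{CaiLin,BSS}, and \cite{BSS} obtains sums of exponentials by adding independent diffusions, which gives up the Markov property. Nonparametric identification results use other data, such as the transition operator \cite{HST,GHR,Nickl}, or the stationary density together with a causal structure \cite{SD}.

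In this paper we answer both questions in every dimension $r\ge2$, for the class of stationary diffusions with smooth coefficients of unrestricted growth, invertible diffusion matrix and finite second moments. A function is the lagged covariance of such a diffusion if and only if it has a spectral density $S$ which satisfies $S(\omega)\ge c(1+\omega^2)^{-1}I$ and is lower semicontinuous on a set of full measure (Theorem \ref{ThMain}). Every such covariance is realized by an equation
\[
dX_t=b(X_t)\,dt+s\,dW_t
\]
with real-analytic drift. The constant $s>0$ can be any number below an explicit and sharp threshold, and for $r\ge3$ all moments of $X_t$ can be taken finite. Each covariance has infinitely many such realizations (Theorem \ref{ThFlex}). The parametric conjecture of \cite{ART} already fails for an elementary reason of symmetry (section \ref{sec:appl}). Our results show that in the nonparametric class, identification by moments of order $\le2$ fails at \emph{every} diffusion.

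Necessity comes from writing $S(\omega)$ as the Dirichlet energy of the unique finite energy solution of a Poisson equation. For sufficiency we start from a diffusion whose spectral density is too small, and we fill the gap by adding thin noisy limit cycles farther and farther from the origin. The variance added at each stage is explicit, so only \emph{upper} bounds on spectral densities are needed to reach equality in the limit. Several ingredients are borrowed. The iteration and the corrugation of curves follow Nash \cite{Nash}. The variational bound is a version, at nonzero frequency, of known formulas for non-reversible generators \cite{FP,KLO}. Our superposition of diffusions is a stationary form of Markovian projection \cite{Gyongy}. Expansions of positive functions in Poisson kernels are studied in \cite{HL}.

The paper is organized as follows. Section \ref{sec:setup} fixes the hypotheses, and section \ref{sec:nec} proves the necessary conditions. Section \ref{sec:models} develops the tools of the construction, with one technical proof deferred to the appendix. The main theorems are in section \ref{sec:main}. Section \ref{sec:appl} applies them to multiscale systems and to indirect observability.

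\section{Stationary Diffusions Setup}\label{sec:setup}
\subsection{Basic Hypotheses}

\paragraph{Notations.} We write $M^*$ for the conjugate transpose of $M$, and inequalities between Hermitian matrices are meant as quadratic forms. For $v\in\bC^r$ we set $f_v(x)=v\cdot x=\sum_i v_ix_i$. The letters $c,C$ denote positive constants which may change from line to line.

\begin{mydef}\label{def:diff}
A \emph{stationary diffusion} in $\bR^r$ is a strictly stationary solution of
\[
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t
\]
such that $b$ and $\sigma$ are $C^\infty$, the matrix $a=\frac12\sigma\sigma^*$ is invertible at every point, and $\bE|X_0|^2<\infty$. Its mean is $\mu$, and its \emph{lagged covariance} is $K(t)=\bE(X_0X_t^*)-\mu\mu^*$ for $t\ge0$, with $K(-t)=K(t)^*$.
\end{mydef}

We use the following classical facts \cite{Khas,BKRS}. The law of $X_0$ has a smooth positive density $p$. The transition operators $P_t$ form a strongly continuous contraction semigroup on $L^2(p)$, and $P_th\to\int hp$ in $L^2(p)$ as $t\to\infty$. For $h\in L^2(p)$, the function $P_th(x)$ is smooth for $t>0$ and solves $\partial_tP_th=LP_th$, where $L=\tr(a\nabla^2)+b\cdot\nabla$.

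We denote by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ the scalar product and norm of $L^2(p)$. Let $\cV$ be the Hilbert space of vector fields with $\|G\|_\cV^2=\int G^*aG\,p<\infty$. The \emph{energy} of a function $u$ is $\|u\|_1^2=\|\nabla u\|_\cV^2$, with associated scalar product $\langle\cdot,\cdot\rangle_1$. It\^o's formula applied to the square integrable martingale $P_{T-t}h(X_t)$ gives
\begin{equation}\label{energy}
\|h\|^2-\|P_Th\|^2=2\int_0^T\|P_th\|_1^2\,dt .
\end{equation}

\subsection{Admissible Spectral Densities}

A \emph{spectral density} is an integrable function $S$ on $\bR$, with values in the nonnegative Hermitian $r\times r$ matrices, such that $S(-\omega)=\overline{S(\omega)}$. The associated covariance and total variance are
\begin{equation}\label{KS}
K(t)=\frac1{2\pi}\int e^{i\omega t}S(\omega)\,d\omega,\qquad \tau(S)=\frac1{2\pi}\int\tr S(\omega)\,d\omega .
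\end{equation}

\begin{mydef}
A spectral density $S$ is \emph{admissible} if \\
(A1) there is $c>0$ such that $S(\omega)\ge c(1+\omega^2)^{-1}I$ for almost every $\omega$, \\
(A2) there is a set $\Lambda\subset\bR$ of full measure such that the restriction of $(\omega,v)\mapsto v^*S(\omega)v$ to $\Lambda\times\bC^r$ is lower semicontinuous. \\
Its \emph{noise threshold} $s_*\in(0,\infty]$ is defined by
$s_*^2=\operatorname{ess}\liminf_{|\omega|\to\infty}\omega^2\min_{|v|=1}v^*S(\omega)v$.
\end{mydef}

Condition (A2) holds when $S$ is almost everywhere continuous. It is unaffected by subtracting a continuous function from $S$.

\section{Spectral Densities of Stationary Diffusions}\label{sec:nec}

\begin{mypro}\label{PropNec}
The lagged covariance of any stationary diffusion in $\bR^r$, $r\ge1$, has an admissible spectral density $S$. Moreover, $\Lambda$ can be chosen so that whenever $\omega_n\in\Lambda$, $|\omega_n|\to\infty$ and $v_n\to v$, one has
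\begin{equation}\label{highfreq}
\liminf_n\ \omega_n^2\,v_n^*S(\omega_n)v_n\ \ge\ 2\int v^*av\,p .
\end{equation}
\end{mypro}

\begin{proof}
We may take $\mu=0$. The proof is based on the Poisson equation
\begin{equation}\label{poisson}
(i\omega-L)u=f_v .
\end{equation}
Note that $Lu$ is obtained by applying to $\nabla u$ a differential operator with smooth coefficients. This gives a closure property. Suppose that $(\zeta_n-L)u_n=f_{v_n}$, with $\zeta_n\to i\omega\ne0$, $v_n\to v$, and $\nabla u_n\to G$ weakly in $\cV$. Then $u_n=(f_{v_n}+Lu_n)/\zeta_n$ converges in distributions to a solution $u$ of \eqref{poisson} with $\nabla u=G$. This solution is smooth by ellipticity.

\emph{Existence of $S$.} Set $G_v(t)=\nabla P_tf_v$ for $t>0$ and $G_v(t)=0$ for $t<0$. Letting $T\to\infty$ in \eqref{energy} shows that $G_v\in L^2(\bR;\cV)$. By polarization and Plancherel's theorem, for $t\ge0$,
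\[
v^*K(t)v=\langle P_tf_v,f_v\rangle=2\int\langle G_v(t+t'),G_v(t')\rangle_\cV\,dt'
=\frac1{2\pi}\int e^{i\omega t}\,2\|\hat G_v(\omega)\|_\cV^2\,d\omega ,
\]
where $\hat G_v(\omega)=\int e^{-i\omega t}G_v(t)dt$ is chosen linear in $v$. Hence $K$ has a spectral density.

For $\eps>0$, the function $\int_0^\infty e^{-(\eps+i\omega)t}P_tf_v\,dt$ solves $(\eps+i\omega-L)u=f_v$. As $\eps\to0$ its gradient tends to $\hat G_v$ in $L^2(d\omega;\cV)$, hence almost everywhere along a subsequence. Apply the closure property for $v$ in a basis of $\bC^r$. We obtain a set $\Lambda\not\ni0$ of full measure and, for $\omega\in\Lambda$ and all $v$, smooth solutions $u_{\omega,v}$ of \eqref{poisson} with
\begin{equation}\label{Senergy}
v^*S(\omega)v=2\|u_{\omega,v}\|_1^2 .
\end{equation}

\emph{Uniqueness.} Let $Lh=i\omega h$ with $\omega\ne0$ and $\|h\|_1<\infty$, and put $N_t=e^{-i\omega t}h(X_t)$. Then $N_t-N_0$ is a martingale with $\bE|N_1-N_0|^2=2\|h\|_1^2$. The function $\Psi(z)=\sqrt{1+|z|^2}$ is Lipschitz and strictly convex on $\bC=\bR^2$. The variables $\Psi(N_1)$ and $\Psi(N_0)$ have the same law and an integrable difference. Truncating both at a level tending to infinity shows that this difference has mean zero. Thus the nonnegative variable
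\[
\Psi(N_1)-\Psi(N_0)-\nabla\Psi(N_0)\cdot(N_1-N_0)
\]
has mean zero, which forces $N_1=N_0$. So $h$ is constant, and $h=0$. Hence for $\omega\ne0$ equation \eqref{poisson} has at most one solution of finite energy.

\emph{Proof of (A2).} Let $(\omega_n,v_n)\to(\omega,v)$ in $\Lambda\times\bC^r$, with $\|u_{\omega_n,v_n}\|_1$ bounded. By the closure property and uniqueness, the only weak limit point of $\nabla u_{\omega_n,v_n}$ is $\nabla u_{\omega,v}$. Since the norm of $\cV$ is weakly lower semicontinuous, \eqref{Senergy} gives (A2).

\emph{Proof of (A1) and \eqref{highfreq}.} Differentiating \eqref{poisson} gives
\begin{equation}\label{gradeq}
v=i\omega\nabla u_{\omega,v}-\nabla Lu_{\omega,v}.
\end{equation}
Integrating against a fixed test function of integral one yields $|v|\le C(1+|\omega|)\|u_{\omega,v}\|_1$, which is (A1). For \eqref{highfreq} we may assume that $i\omega_n\nabla u_{\omega_n,v_n}$ is bounded in $\cV$. Then $\nabla u_{\omega_n,v_n}\to0$ in $\cV$, so by \eqref{gradeq} this bounded sequence tends to the constant field $v$ in distributions, hence weakly in $\cV$. Lower semicontinuity of the norm concludes the proof.
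\end{proof}

\section{Diffusions Built from a Density and a Current}\label{sec:models}

In this section the noise is $\sqrt2\,dW_t$, so that $a=I$. We fix a number $\lambda>0$ and set
\[
\ell(\omega)=\frac{2}{\lambda^2+\omega^2}.
\]

\subsection{Regular Models}

\begin{mydef}
A \emph{regular model} is a pair $(p,j)$, where $p:\bR^r\to(0,\infty)$ and $j:\bR^r\to\bR^r$ extend to entire functions on $\bC^r$, such that \\
(R1) $p$ is even, $j$ is odd, and $\dv j=0$, \\
(R2) $|\nabla p|+|j|\le C(1+|x|)\,p$ and $p\le Ce^{-c|x|^2}$, \\
(R3) $\int|\varphi|^2p\le C\int|\nabla\varphi|^2p$ for all odd $\varphi\in C_c^\infty$. \\
Its \emph{mass} is $m=\int p$ and its \emph{drift} is $b=(\nabla p+j)/p$.
\end{mydef}

Positive multiples and finite sums of regular models are regular. The drift has linear growth, so the SDE $dX_t=b(X_t)dt+\sqrt2\,dW_t$ does not explode. Its generator satisfies
\begin{equation}\label{pL}
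p\,L\varphi=\dv(p\nabla\varphi)+j\cdot\nabla\varphi .
\end{equation}
Thus $\int L\varphi\,p=0$ for $\varphi\in C_c^\infty$, and $p/m$ is a stationary density by Echeverr\'\i a's theorem \cite[Theorem 4.9.17]{EK}. We let $\Sigma$ be $m$ times the spectral density of this stationary diffusion, and we compute all norms with the unnormalized $p$. In particular $\tau(\Sigma)=\int|x|^2p$.

Let $\chi_R(x)=\chi(x/R)$, where $\chi\in C_c^\infty$ is even and equals 1 on the unit ball. If $h$ is smooth and $h,Lh\in L^2(p)$, then as $R\to\infty$
\begin{equation}\label{core}
\|\chi_Rh-h\|+\|\chi_Rh-h\|_1+\|L(\chi_Rh)-Lh\|\to0,\qquad\text{and}\qquad \|h\|_1^2=-\re\langle Lh,h\rangle .
\end{equation}
Indeed, the last identity holds for $\chi_Rh$ by \eqref{pL}. We have $L(\chi_Rh)=\chi_RLh+hL\chi_R+2\nabla\chi_R\cdot\nabla h$, with $|L\chi_R|+|\nabla\chi_R|\le C1_{|x|\ge R}$ by (R2). This gives $\|\chi_Rh\|_1^2\le C+C\|\chi_Rh\|_1$. So $\|h\|_1<\infty$, and \eqref{core} follows by dominated convergence.

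The same cutoffs extend (R3) to smooth odd functions in $L^2(p)$. Since $P_t$ preserves oddness, \eqref{energy} shows that $\|P_tf_v\|$ decays exponentially. Hence $\Sigma$ is continuous. For every $\omega$, the odd function $h=\int_0^\infty e^{-i\omega t}P_tf_v\,dt\in L^2(p)$ solves \eqref{poisson}, and
\begin{equation}\label{Sigmah}
v^*\Sigma(\omega)v=2\re\langle h,f_v\rangle=2\|h\|_1^2 .
\end{equation}

\subsection{A Variational Bound for Spectral Densities}

By \eqref{pL} we have $i\omega-L=H+A$, where $Hu=-p^{-1}\dv(p\nabla u)$ is symmetric and $Au=i\omega u-p^{-1}j\cdot\nabla u$ is skew-symmetric. Set $\|g\|_{-1}=\sup|\langle g,\varphi\rangle|/\|\varphi\|_1$, the supremum being over nonzero odd $\varphi\in C_c^\infty$. For $\omega\in\bR$ and $|v|=1$, a \emph{trial function} and its \emph{cost} are
\begin{equation}\label{trial}
u=\frac{f_v}{\lambda+i\omega}+z\quad\text{with $z\in C_c^\infty$ odd},\qquad \cC(u)=\|u\|_1^2+\|f_v-Au\|_{-1}^2 .
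\end{equation}
Both $\|u\|_1^2$ and $\langle f_v-Au,\varphi\rangle=\int(pf_v-i\omega pu+j\cdot\nabla u)\bar\varphi$ are linear in $(p,j)$. So $\cC$ is homogeneous of degree one in the model, and by the Cauchy--Schwarz inequality it is \emph{subadditive}: the cost of $u$ in a sum of models is at most the sum of its costs in each of them. By (R2) and (R3) we also have
\begin{equation}\label{perturb}
\sqrt{\cC(u+y)}\le\sqrt{\cC(u)}+C(1+|\omega|)\|y\|+C\|(1+|x|)\nabla y\| .
\end{equation}

\begin{mypro}\label{PropVar}
For any regular model the following two statements hold. \\
(I) Every trial function satisfies $v^*\Sigma(\omega)v\le2\cC(u)$. \\
(II) One has $\Sigma\le C\ell I$. For each $\eta>0$ there are trial functions, indexed by $\omega\in\bR$ and $|v|=1$, with
\[
2\cC(u)\le v^*\Sigma(\omega)v+\eta\,\ell(\omega),
\]
and for which the functions $z/\ell(\omega)$ are supported in a fixed ball and bounded in $C^2$.
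\end{mypro}

\begin{proof}
Write $f=f_v$ and let $h$ be as in \eqref{Sigmah}. We have $(H+A)(h-u)=f-Au-Hu$. Pairing with $h-u$ and using \eqref{core} gives
\[
\|h-u\|_1^2=\re\langle f-Au,h-u\rangle-\re\langle u,h-u\rangle_1 .
\]
Therefore
\[
\|h\|_1^2=\|u\|_1^2+2\re\langle f-Au,h-u\rangle-\|h-u\|_1^2\le\cC(u),
\]
which proves (I).

For (II), consider first large $|\omega|$. Let $g=\lambda f+p^{-1}j\cdot v$ and $z=\chi_Rg/(i\omega(\lambda+i\omega))$. Then
\[
(\lambda+i\omega)(f-Au)=(1-\chi_R)g+\frac{j\cdot\nabla(\chi_Rg)}{i\omega p}.
\]
Choosing $R$ and then $\Omega$ large, we get $2\cC(u)\le(m+\eta/2)\ell$ for $|\omega|\ge\Omega$ and all $|v|=1$. With (I) this gives $\Sigma\le C\ell I$. By \eqref{highfreq} and the continuity of $\Sigma$, we may also assume that $v^*\Sigma v\ge(m-\eta/2)\ell$ for $|\omega|\ge\Omega$. This settles these frequencies.

Now fix $(\omega,v)$ with $|\omega|\le\Omega$. Let $\tilde h$ solve $(H-A)\tilde h=f$; it is the function $h$ of the regular model $(p,-j)$ at frequency $-\omega$. By \eqref{core}, $(H+A)\chi_Rh$ and $(H-A)\chi_R\tilde h$ both tend to $f$ in $L^2(p)$. Hence $\langle f,\tilde h\rangle=\langle h,f\rangle$, and so $\|\tilde h\|_1=\|h\|_1$. The trial function
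\[
u=\tfrac12\chi_R(h-\tilde h)+(1-\chi_R)\frac{f}{\lambda+i\omega}
\]
satisfies $f-Au=\frac12H(\chi_R(h+\tilde h))+o(1)$ in $L^2(p)$. Thus
\[
\limsup_{R\to\infty}\cC(u)\le\tfrac14\|h-\tilde h\|_1^2+\tfrac14\|h+\tilde h\|_1^2=\|h\|_1^2 .
\]
For fixed $z$ the cost is continuous in $(\omega,v)$. By compactness, finitely many functions $z$ serve for all $|\omega|\le\Omega$ and $|v|=1$.
\end{proof}

\subsection{Adding Rings to a Model}

A \emph{loop} is a smooth map $\Gamma:\bR\to\bR^r$ with $\Gamma(\theta+\pi)=-\Gamma(\theta)$. Let $g_\delta$ be the centered Gaussian density with covariance $\delta^2I$, and let $\bE_\theta$ denote the average over $\theta\in[0,2\pi]$.

\begin{mydef}
The \emph{ring} with loop $\Gamma$, frequency $\alpha$, mass $w>0$ and width $\delta>0$ is the pair
\[
p(x)=w\,\bE_\theta\big[g_\delta(x-\Gamma(\theta))\big],\qquad j(x)=w\alpha\,\bE_\theta\big[g_\delta(x-\Gamma(\theta))\,\Gamma'(\theta)\big].
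\]
\end{mydef}

A ring is a regular model. Properties (R1) and (R2) are immediate, since $\dv j$ is the average of a derivative in $\theta$. For (R3), let $\xi$ be a standard Gaussian vector. If $\varphi$ is odd, then $\varphi(\Gamma(\theta)+\delta\xi)$ has mean zero, and the Poincar\'e inequality in the variables $(\theta,\xi)$ gives
\begin{equation}\label{ringP}
\|\varphi\|^2\le(\sup|\Gamma'|^2+\delta^2)\,\|\varphi\|_1^2 .
\end{equation}

A \emph{band function} is a nonzero finite sum
\begin{equation}\label{band}
B(\omega)=\sum_i\big[\beta_i(\omega)\,q_iq_i^*+\beta_i(-\omega)\,\bar q_i\bar q_i^*\big],
\end{equation}
where each $\beta_i\ge0$ is continuous with compact support in $(0,\infty)$, and each $q_i\in\bC^r$ has linearly independent real and imaginary parts. We fix one band function $B_0$ with a single term, for which $q_0=\frac12(1,i,0,\dots,0)$ and $\int\beta_0=2\pi$. Then $\tau(B_0)=1$.

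\begin{mypro}\label{PropRings}
Let $r\ge2$. Consider a regular model, a band function $B$, and $\eta>0$. One can add to the model finitely many rings, of total mass $w$, so that the new model satisfies
\begin{equation}\label{addrings}
\Sigma^{\rm new}\le\Sigma+Q+(w+\eta)\,\ell I,\qquad \tau(\Sigma^{\rm new})\ge\tau(\Sigma)+\tau(Q)-\eta,
\end{equation}
in each of the following two ways. \\
(I) For any $R>0$: with $Q=B$, with $w\le\eta$, and with all loops in $\{|x|>R\}$. \\
(II) If $r\ge3$, for any $M>0$ and $\rho\ge8\tau(B)$: with $Q=B+\rho B_0$, with $w\le2\rho/M^2$, and with all loops in $\{0.4M<|x|<1.6M\}$. \\
In both cases the width of each ring is chosen after its loop, frequency and mass, and it may then be taken arbitrarily small.
\end{mypro}

\begin{proof}
We construct trial functions for the enlarged model and apply Proposition \ref{PropVar}. The details are in appendix \ref{app}.
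\end{proof}

Statement (I) is enough to realize covariances, but it gives no upper bound on the size of the loops. In (II), a circular motion with spectral density $\rho B_0$ keeps the loops in a prescribed shell. This will control the higher moments.

\section{Exact Realization of Lagged Covariances}\label{sec:main}

\begin{mytho}\label{ThMain}
Let $r\ge2$, and let $K$ be a function on $\bR$ with values in the real $r\times r$ matrices. The following statements are equivalent. \\
(i) $K$ is the lagged covariance of a stationary diffusion in $\bR^r$, in the sense of definition \ref{def:diff}. \\
(ii) $K$ is given by \eqref{KS} for an admissible spectral density $S$. \\
(iii) $K$ is the lagged covariance of a centered stationary diffusion in $\bR^r$ of the form
\begin{equation}\label{additive}
dX_t=b(X_t)\,dt+s\,dW_t,
\end{equation}
where $b$ is real-analytic and $s>0$ is a constant.

When they hold, every $s\in(0,s_*)$ is possible in (iii), and no $s>s_*$ is possible. If $r\ge3$ and $0<s<s_*$, the diffusion \eqref{additive} can be chosen with finite moments of all orders.
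\end{mytho}

The proof needs one more proposition, which is the only place where (A2) is used.

\begin{mypro}\label{PropMinor}
Let $r\ge2$, let $D$ be an admissible spectral density, and let $\eta>0$. There is a band function $B$ such that $D-B$ is admissible and $\tau(D-B)<\eta$.
\end{mypro}

\begin{proof}
Fix $\eps\in(0,1/2)$. Almost every $\omega_0>0$ belongs to $\Lambda$, is a Lebesgue point of $\tr D$, and has $D(\omega_0)>0$. Vectors with independent real and imaginary parts are dense in $\bC^r$. So there is a sum $E=\sum_{i=1}^rq_iq_i^*$, built from such vectors, with
\[
(1-2\eps)D(\omega_0)<E<(1-\eps)D(\omega_0).
\]
Let $\mathcal I$ be any sufficiently small interval centered at $\omega_0$. By (A2) and compactness of the unit sphere, $E\le(1-\eps)D$ almost everywhere on $\mathcal I$. Moreover $|\mathcal I|\tr E\ge(1-2\eps)\int_{\mathcal I}\tr D$.

By Vitali's covering theorem, finitely many disjoint intervals of this kind in $(0,\infty)$ carry all but $\eps$ of $\int_0^\infty\tr D$. On each of them set $B=\beta E$, where $\beta$ is continuous, $0\le\beta\le1_{\mathcal I}$ and $\int\beta\ge(1-\eps)|\mathcal I|$. Extend $B$ by zero to $[0,\infty)$, and by conjugation to $\omega<0$. Then $D-B\ge\eps D$, so $D-B$ is admissible, and $\tau(D-B)=O(\eps)$.
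\end{proof}

\paragraph{Proof of theorem \ref{ThMain}.}
Clearly (iii) implies (i). Proposition \ref{PropNec} shows that (i) implies (ii), and \eqref{highfreq} shows that $s\le s_*$ in (iii).

Assume (ii) and let $0<s<s_*$. After a change of the unit of length, $s=\sqrt2$. By (A1) and the definition of $s_*$, we can fix $\lambda$ so large that
\begin{equation}\label{Sell}
S\ge(1+c)\,\ell I\quad\text{almost everywhere.}
\end{equation}
We start from any regular model $(p_0,j_0)$ of mass one such that $S-\Sigma_0$ is admissible. For instance, $(g_\delta,0)$ is an Ornstein--Uhlenbeck model with $\Sigma_0=2(\delta^{-4}+\omega^2)^{-1}I$, and it is suitable whenever $\delta^2\le1/\lambda$.

\emph{The iteration.} We add rings in stages to obtain regular models $(p_n,j_n)$ of masses $m_n$. We keep the \emph{deficit}
\[
D_n=m_nS-\Sigma_n-\rho_nB_0
\]
admissible, where $\rho_n\ge0$ is a nonincreasing sequence specified below. Given $D_n$, choose a band function $B$ by Proposition \ref{PropMinor}. Then apply Proposition \ref{PropRings} with $Q=B+(\rho_n-\rho_{n+1})B_0$, using (I) when $\rho_{n+1}=\rho_n$ and (II) otherwise. Since $m_{n+1}=m_n+w$, inequalities \eqref{addrings} and \eqref{Sell} give
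\begin{equation}\label{deficit}
D_{n+1}\ge D_n-B-\eta\,\ell I,\qquad \tau(D_{n+1})\le\tau(D_n-B)+\eta+w\,\tau(S).
\end{equation}
For small $\eta$ the new deficit is admissible, and $\tau(D_n-B)+\eta$ can be made as small as we wish.

If $r=2$, take $\rho_n=0$ for all $n$. By (I) we can make the added masses summable and $\tau(D_n)\to0$. At each stage we choose $R$ to exceed by 4 the norm of every point of the earlier loops.

If $r\ge3$, take $\rho_0=\rho_1>0$ so small that $D_0$ is admissible. The first stage uses (I) to achieve $\tau(D_1)\le\rho_1/16$. Next fix $M_0\ge\max(10,48\tau(S))$ so that the first loops lie in $\{|x|<M_0\}$, and set
\[
M_n=5^nM_0,\qquad \rho_{n+1}=\rho_n/M_n\qquad(n\ge1).
\]
Suppose that $\tau(D_n)\le\rho_n/16$. Then $8\tau(B)\le\rho_n/2\le\rho_n-\rho_{n+1}$, so (II) applies with $M=M_n$. It adds a mass $w\le2\rho_n/M_n^2$. By \eqref{deficit} we can arrange that
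\[
\tau(D_{n+1})\le3\tau(S)\rho_n/M_n^2\le\rho_{n+1}/16,
\]
and the induction continues.

In both cases $m_n$ increases to a finite limit $m$, while $D_n\ge0$, $\tau(D_n)\to0$ and $\rho_n\to0$. Therefore
\begin{equation}\label{L1conv}
\Sigma_n/m_n\to S\quad\text{in }L^1 .
\end{equation}
The loops go to infinity, and there are radii $R_k\to\infty$ such that no loop meets $\{R_k-1\le|x|\le R_k+2\}$.

\emph{Choice of the widths.} Number the rings $(p^{(i)},j^{(i)})$, $i\ge1$, in their order of construction, and let $d_i>0$ be the distance from the $i$-th loop to the origin. Fix $\eps\in(0,1)$. We take each width at most 1, and so small that \\
-- $|p^{(i)}|+|j^{(i)}|\le\eps2^{-i}$ on the complex ball $\{\zeta\in\bC^r:|\zeta|\le d_i/4\}$, \\
-- the integral of $p^{(i)}+|\nabla p^{(i)}|+|j^{(i)}|$ over the points at distance $\ge1$ from the loop is at most $2^{-i}$. \\
The first requirement can be met because $\re\sum_k(\zeta_k-x_k)^2\ge d_i^2/2$ for $\zeta$ in that ball and $x$ on the loop.

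It follows that $(p_n,j_n)$ converges locally uniformly on $\bC^r$ to entire functions $(p,j)$, with $p\ge p_0>0$ on $\bR^r$. So $b=(\nabla p+j)/p$ is real-analytic, and it is the locally uniform limit of the drifts $b_n$. By monotone convergence, $\int p=m$ and $\int|x|^2p=m\tau(S)$. If $r\ge3$, stage $n\ge1$ contributes at most $C_k\rho_nM_n^{k-2}$ to $\int|x|^kp$. Since $\rho_n\le\rho_15^{-n(n-1)/2}$, all moments of $p$ are then finite.

\emph{The limit diffusion.} Let $X^n$ be the stationary diffusion of the $n$-th model. Let $0\le\psi_k\le1$ be smooth, equal to 0 for $|x|\le R_k$ and to 1 for $|x|\ge R_k+1$, with first and second derivatives bounded uniformly in $k$. By It\^o's formula, stationarity and \eqref{pL},
\[
\mathbb P\Big(\sup_{t\le T}|X^n_t|\ge R_k+1\Big)\le\int\psi_k\,p+CT\int_{R_k\le|x|\le R_k+1}\big(p_n+|\nabla p_n|+|j_n|\big).
\]
By the second requirement on the widths, the last integrand is bounded, uniformly in $n$, by a function which is integrable over the union of these shells. So the right side tends to 0 as $k\to\infty$, uniformly in $n$.

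Let $X$ solve \eqref{additive}, up to its explosion time, with initial density $p/m$. By Girsanov's theorem, the law on $[0,T]$ of $X^n$ stopped on leaving a ball converges in total variation to that of $X$ stopped in the same way. The preceding bound then shows that $X$ does not explode, and that the unstopped laws converge in total variation. In particular $X$ is stationary, and it is centered because $p$ is even. Since $p_n\le p$, the variables $|X^n_t|^2$ are uniformly integrable. Hence the lagged covariances of $X^n$ converge to that of $X$. By \eqref{L1conv} they also converge to $K$. \qed

\medskip
The starting model in this proof is arbitrary, and the construction barely changes it. This has the following consequence.

\begin{mytho}\label{ThFlex}
Let $r\ge2$. \\
(I) Let $S$ be admissible, with the unit of length chosen so that $s_*>\sqrt2$. Let $(p_0,j_0)$ be any regular model of mass one such that $S-\Sigma_0$ satisfies (A1). Then there is a sequence of diffusions as in Theorem \ref{ThMain}(iii), with $s=\sqrt2$ and spectral density exactly $S$, whose stationary densities converge to $p_0$ in $L^1$ and whose drifts converge locally uniformly to the drift of $(p_0,j_0)$. \\
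(II) Every stationary diffusion in $\bR^r$ has the same mean and lagged covariance as infinitely many stationary diffusions with real-analytic drift and constant scalar noise, no two of whose stationary laws are related by an isometry of $\bR^r$. \\
If $r\ge3$, the diffusions constructed in (I) and (II) have finite moments of all orders.
\end{mytho}

\begin{proof}
In the preceding construction, the total added mass and the number $\eps$ can be taken arbitrarily small, and all loops can be placed outside an arbitrarily large ball. This proves (I).

For (II), the spectral density of the given diffusion is admissible by Proposition \ref{PropNec}. After translating and rescaling, we may assume $\mu=0$ and $s_*>\sqrt2$. Consider the set of laws of $|X_0|$, as $X$ ranges over the realizations provided by (I). Its closure contains the law of $\delta|\xi|$ for every small $\delta$, where $\xi$ is standard Gaussian. So this set is infinite. An isometry between two centered laws fixes the origin, and hence preserves the law of $|X_0|$.
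\end{proof}

\section{Applications to reduced models and indirect observability}\label{sec:appl}

\paragraph{Slow Variables of Multiscale Systems.}
Let $(x_t,y_t)$ be a stationary diffusion in $\bR^r\times\bR^n$, in the sense of definition \ref{def:diff}, with $r\ge2$ and $n$ arbitrary. The spectral density of $x_t$ is a principal submatrix of an admissible density, so it is admissible. By Theorem \ref{ThMain}, \emph{there is a closed SDE in $\bR^r$, with analytic drift and constant noise, whose mean and lagged covariance are exactly those of $x_t$.} No separation of time scales is needed. Thus moments of order $\le2$ cannot by themselves reveal the presence of the hidden variables $y_t$. If $x_t$ is scalar with covariance $k$, the theorem applied to $k(t)I$ shows that one coordinate of a planar diffusion already has covariance $k$. In linear realization theory, by contrast, the dimension needed is unbounded \cite{LP}.

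\paragraph{Locally Averaged Observations.}
The moving average $Y^\eps_t=\eps^{-1}\int_{t-\eps}^tX_{t'}\,dt'$ of a stationary diffusion is a basic example of approximate data in \cite{ART}. Its spectral density is $S(\omega)\sin^2(\eps\omega/2)/(\eps\omega/2)^2$. If this satisfied (A1), then $S$ would not be integrable near $2\pi/\eps$. So, unlike the slow variables above, $Y^\eps$ never has the covariance of a stationary diffusion.

\paragraph{Explicit Covariances.}
Take $r\ge2$ and $K(t)=k(t)I$. The function $k(t)=(1-|t|)_+^2$ has the admissible density $4(\omega-\sin\omega)/\omega^3$. Hence there is an analytic diffusion whose covariance vanishes identically beyond lag 1. The function $(1-|t|)_+$ is impossible, since its density is continuous and has zeros. The functions $(1+|t|)^{-\nu}$ and $\exp(-|t|^\nu)$, with $0<\nu<1$, are mixtures of exponentials and are both possible. So for $r\ge3$, analytic coefficients and finite moments imply neither the integrable decorrelation nor the Lipschitz covariance assumed in \cite{ART}.

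Condition (A2) is a real restriction. Let $\mathcal K=-\mathcal K$ be a closed nowhere dense set of positive measure. Then $(2-1_{\mathcal K})(1+\omega^2)^{-1}I$ is the spectral density of a stationary diffusion, while $(2+1_{\mathcal K})(1+\omega^2)^{-1}I$ is not.

\paragraph{Sparsely Parametrized Diffusions.}
For $0<\theta<2\pi$, consider the planar diffusions $dX_t=-\nabla V_\theta(X_t)dt+\sqrt2\,dW_t$ with
\[
V_\theta(x)=\sqrt{1+|x|^2}+e^{-|x|^2}\re\big(e^{i\theta}(x_1+ix_2)^4\big).
\]
Their drifts are bounded and analytic in $(x,\theta)$, and their stationary laws are distinct. Each $V_\theta$ is invariant under the quarter turn. So the mean is zero, and $K(t)$ commutes with the quarter turn, hence with all rotations. Since the $V_\theta$ are rotations of one another, $K$ does not depend on $\theta$. This disproves the conjecture of \cite{ART} as it is stated. Theorem \ref{ThFlex} is of a different nature. For $r\ge2$ it shows that an estimator based on moments of order $\le2$ always needs prior restrictions on the coefficients, whatever the true diffusion, and that analyticity in $x$ is not such a restriction.

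\section{Conclusions}

For $r\ge2$, the lagged covariances of smooth elliptic stationary diffusions in $\bR^r$ are described by two conditions on the spectral density: a Lorentzian lower bound and lower semicontinuity. Requiring analytic drift and constant scalar noise does not reduce this class. Nor does requiring finite moments of all orders when $r\ge3$. Each covariance in the class comes from infinitely many diffusions.

Several limits of these results should be stated. We obtain no growth bound on the drifts. Some such loss is unavoidable, since $\bE|b(X_0)|^2<\infty$ in \eqref{additive} forces $K$ to be Lipschitz, which fails for some admissible densities. The drifts are in general not gradients, and our theorems do not exclude identification within smaller classes of diffusions. We do not decide whether higher moments can always be made finite when $r=2$, nor when the threshold $s=s_*$ is attained. Finally, Theorem \ref{ThMain} is false for $r=1$, because reversibility then forces $K$ to be completely monotone. We do not determine the exact class of covariances in that dimension.

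\appendix
\section{Proof of Proposition \ref{PropRings}}\label{app}

Throughout, $|v|=1$ and all estimates are uniform in $(\omega,v)$. For a loop which is a trigonometric polynomial, and for $\alpha>0$ and $0<\gamma\le1$, write
\[
\Gamma(\theta)=\sum_{k\ \rm odd}\Gamma_ke^{-ik\theta},\qquad
\Pi_{\Gamma,\alpha,\gamma}(\omega)=\sum_k\frac{2\gamma_k}{\gamma_k^2+\omega_k^2}\,\Gamma_k\Gamma_k^*,\qquad \gamma_k=\gamma k^2,\quad\omega_k=\omega-k\alpha .
\]
This is the spectral density of $\Gamma(\theta_t)$ when $d\theta_t=\alpha\,dt+\sqrt{2\gamma}\,dW_t$, and $\tau(\Pi_{\Gamma,\alpha,\gamma})=\bE_\theta|\Gamma|^2$. Since our noise is fixed, we produce the phase diffusivity $\gamma$ by lengthening the loop.

\medskip
\textbf{Step 1. Corrugated loops.}
Let $\Gamma$ be a loop avoiding the origin, with $|\Gamma'|<\gamma^{-1/2}$. If $r=2$, assume that it is embedded. We claim that for each $\eps>0$ there is an embedded loop $\tG$ with
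\begin{equation}\label{corr}
|\tG'|\equiv\gamma^{-1/2},\qquad\sup|\tG-\Gamma|\le\eps .
\end{equation}
If $r\ge3$, a $C^1$-small perturbation first makes $\Gamma$ embedded, by general position for closed curves in the manifold $(\bR^r\setminus\{0\})/\pm$.

Take a smooth unit vector field $\mathbf n$ along $\Gamma|_{[0,\pi]}$ which is nowhere tangent to $\Gamma$. Fix a nonzero smooth $\pi$-periodic function $\psi$ vanishing near $\pi\mathbb Z$. Cut $[0,\pi]$ into $N$ equal intervals. On each of them replace $\Gamma(\phi)$ by
\[
\Gamma(\phi)+tN^{-1}\psi(N\phi)\,\mathbf n(\phi),
\]
where $t\ge0$ is chosen so that the new arc has length $\gamma^{-1/2}\pi/N$. For large $N$, the intermediate value theorem provides such a $t$, with $t\le C\gamma^{-1/2}$ for an absolute constant $C$. Extend the curve antiperiodically. For large $N$ it is a small graph over $\Gamma$, hence embedded.

Let $\theta=\Theta(\phi)$ be its arclength multiplied by $\sqrt\gamma$. Then $\Theta$ fixes the subdivision points, and
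\begin{equation}\label{Theta}
0<\Theta'\le C,\qquad\Theta(\phi+\pi)=\Theta(\phi)+\pi .
\end{equation}
Parametrized by $\theta$, the curve satisfies \eqref{corr} for large $N$.

\medskip
\textbf{Step 2. The cost in one ring.}
Let $\Gamma$ be a trigonometric polynomial loop, and let $\tG$ satisfy \eqref{corr} with $\eps\le1$. Put $F=f_v\circ\Gamma=\sum_kF_ke^{ik\theta}$, where $F_k=\Gamma_k^*v$, and define
\[
U=\sum_k\frac{-i\omega_k}{\gamma_k^2+\omega_k^2}F_ke^{ik\theta},\qquad Z=U-\frac F{\lambda+i\omega}=\sum_kZ_ke^{ik\theta}.
\]
The terms of order $1/\omega$ cancel in $Z_k$. So for $k$ and $\alpha$ in bounded sets,
\begin{equation}\label{Zk}
|Z_k|\le C\gamma^{-1}|\Gamma_k|\,\ell(\omega).
\end{equation}
Call a family of trial functions \eqref{trial} \emph{adapted to $\tG$} if $z/\ell$ is bounded in $C^2$ and
\[
z(\tG(\theta))=Z(\theta),\qquad\nabla z(\tG(\theta))=\gamma Z'(\theta)\,\tG'(\theta).
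\]
The second condition says that the normal derivatives of $z$ vanish along $\tG$. We claim that, in the ring with loop $\tG$, frequency $\alpha$, mass 1 and width $\delta\le1$, an adapted family satisfies
\begin{equation}\label{ringcost}
2\cC(u)\le v^*\Pi_{\Gamma,\alpha,\gamma}v+(1+C\eps+C'\delta)\,\ell .
\end{equation}
Here $C$ depends only on $\Gamma,\alpha,\gamma,\lambda$, while $C'$ may also depend on $\tG$ and on the family.

Set $e=f_v\circ\tG-F$, so that $|e|\le\eps$. Along $\tG$ we have
\[
|\nabla u|^2=\frac{\ell}{2}+\gamma|Z'|^2+2\gamma\re\frac{(F+e)'\,\overline{Z'}}{\lambda+i\omega}
\le\frac\ell2+\gamma|U'|^2+2\gamma\re\frac{e'\,\overline{Z'}}{\lambda+i\omega}.
\]
After an integration by parts, the last term has average $O(\eps\ell)$. Moving from $\tG$ to $\tG+\delta\xi$ changes $\nabla u$ by $O(\delta|\xi|\ell)$. Hence
\begin{equation}\label{cost1}
\|u\|_1^2\le\sum_k\frac{\gamma_k\omega_k^2}{(\gamma_k^2+\omega_k^2)^2}|F_k|^2+\frac\ell2+(C\eps+C'\delta)\ell .
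\end{equation}

Next let $\varphi\in C_c^\infty$ be odd with $\|\varphi\|_1=1$, and put $\Phi=\varphi(\tG(\theta)+\delta\xi)$. Averaging over $(\theta,\xi)$, we have $\gamma\bE|\partial_\theta\Phi|^2\le1$, and $\bE|\Phi|^2\le\gamma^{-1}+1$ by \eqref{ringP}. By the definition of a ring, $\langle f_v-Au,\varphi\rangle=\bE[G(\tG(\theta)+\delta\xi,\theta)\,\overline\Phi]$, where
\[
G(x,\theta)=\frac{\lambda f_v(x)+\alpha\tG'(\theta)\cdot v}{\lambda+i\omega}-i\omega z(x)+\alpha\tG'(\theta)\cdot\nabla z(x).
\]
This function has Lipschitz constant $O(\sqrt\ell)$ in $x$. So, up to an error $C'\delta\sqrt\ell$, we may replace it by
\[
G(\tG(\theta),\theta)=\sum_k\frac{\gamma_k^2}{\gamma_k^2+\omega_k^2}F_ke^{ik\theta}+\frac{\lambda e+\alpha e'}{\lambda+i\omega}.
\]
The last term contributes at most $C\eps\sqrt\ell$, once the derivative of $e$ is moved onto $\Phi$. To the sum we apply the Cauchy--Schwarz inequality in Fourier series, with weights $\gamma_k$. Since $\Pi_{\Gamma,\alpha,\gamma}=O(\ell)$, this gives
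\begin{equation}\label{cost2}
\|f_v-Au\|_{-1}^2\le\sum_k\frac{\gamma_k^3}{(\gamma_k^2+\omega_k^2)^2}|F_k|^2+(C\eps+C'\delta)\ell .
\end{equation}
Adding \eqref{cost1} and \eqref{cost2} proves \eqref{ringcost}. The second moment of this ring is
\begin{equation}\label{ringvar}
\bE_\theta|\tG|^2+r\delta^2\ge\tau(\Pi_{\Gamma,\alpha,\gamma})-C\eps .
\end{equation}

\medskip
\textbf{Step 3. Adding one ring when $r\ge3$.}
Consider a regular model, numbers $w,\alpha,\eta>0$, and a trigonometric polynomial loop $\Gamma$ as in Step 1. We claim that a single ring of mass $w$, with loop arbitrarily close to $\Gamma$, achieves \eqref{addrings} with $Q=w\Pi_{\Gamma,\alpha,\gamma}$.

Let $z^0$ be the family given by Proposition \ref{PropVar}(II) for the old model, with tolerance $\eta/3$. Choose $\tG$ as in \eqref{corr} with $\eps$ small. Extend $Z$ to a function $\hat Z$ on a tubular neighborhood of $\tG$, constant along the normal discs. This extension is odd. Since $r\ge3$, a smooth curve has zero capacity. So there are even smooth functions $\chi$, supported in that neighborhood and equal to 1 near $\tG$, with arbitrarily small norm in $H^1(\bR^r)$. Set
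\[
z=z^0+y,\qquad y=\chi\,(\hat Z-z^0).
\]
This family is adapted to $\tG$, and $\|y\|_{H^1}\le C'\ell\,\|\chi\|_{H^1}$. By \eqref{perturb} and $\Sigma\le C\ell I$, a suitable $\chi$ makes twice its cost in the old model at most $v^*\Sigma v+\frac23\eta\ell$. Now take $\delta$ small. Subadditivity, \eqref{ringcost} and Proposition \ref{PropVar}(I) give the first inequality in \eqref{addrings}. The second follows from \eqref{ringvar}, because $\tau(\Sigma)=\int|x|^2p$ is additive.

\medskip
\textbf{Step 4. Sums of narrow peaks.}
Let $\nu\ge0$ be continuous with compact support in $(0,\infty)$. Let $\alpha_1,\dots,\alpha_J$ be the points of $\Delta\mathbb Z$ where $\nu>0$. For fixed $\Gamma$, as $\gamma\to0$ and $\Delta/\gamma\to0$,
\begin{equation}\label{riemann}
\sum_{n=1}^J\nu(\alpha_n)\Delta\;\Pi_{\Gamma,\alpha_n,\gamma}(\omega)=\sum_k\frac{2\pi}{|k|}\,\nu(\omega/k)\,\Gamma_k\Gamma_k^*+o(1)\,\ell(\omega).
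\end{equation}
Indeed, the logarithmic derivative in $\alpha$ of $2\gamma_k/(\gamma_k^2+\omega_k^2)$ is at most $1/\gamma$ in modulus. So each sum is uniformly close to the corresponding Poisson integral of $\nu$, which converges uniformly. For large $|\omega|$ the left side is $O(\gamma/\omega^2)$. In particular, the convergence in \eqref{riemann} also holds in $L^1$.

\medskip
\textbf{Step 5. Proof of statement (I).}
The terms of \eqref{band} can be treated one after the other, so assume that $B$ has a single term $(\beta,q)$. The loop $\Gamma(\theta)=qe^{-i\theta}+\bar qe^{i\theta}$ is a nondegenerate ellipse. For large $M$, use Step 4 with
\[
\nu=\beta/2\pi,\qquad\gamma=M^{-3},\qquad\Delta=M^{-4},
\]
so that $J=O(M^4)$. To the frequency $\alpha_n$ attach the loop $\varrho_n\Gamma$, where $\varrho_n=M(1+n/J)$, and the mass $w_n=\nu(\alpha_n)\Delta/\varrho_n^2$. For large $M$, these loops lie in $\{|x|>R\}$ and have speed less than $\gamma^{-1/2}$. As $M\to\infty$,
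\[
\sum_nw_n=O(M^{-2}),\qquad\sum_nw_n\Pi_{\varrho_n\Gamma,\alpha_n,\gamma}=B+o(1)\,\ell .
\]
If $r\ge3$, we fix a large $M$ and conclude by applying Step 3 successively $J$ times.

Let $r=2$. Curves now have positive capacity, and we use instead the smallness of the old density far from the origin. Take $z^0$ from Proposition \ref{PropVar}(II) before choosing $M$. Corrugate each $\varrho_n\Gamma$ as in Step 1, with the radial field $\mathbf n=\Gamma/|\Gamma|$, to get a loop $\tG_n$ and a function $\Theta_n$. Fix $\chi\in C_c^\infty(-\frac12,\frac12)$ equal to 1 near 0. Every nonzero point of the plane is of the form $\varrho\Gamma(\phi)$ with $\varrho>0$, and we define
\[
\zeta_n(\varrho\Gamma(\phi))=\chi\big(J(\varrho-\varrho_n)/M\big)\,e^{i\Theta_n(\phi)} .
\]
These functions are odd and have disjoint supports in $\{cM\le|x|\le CM\}$, where $z^0=0$ for large $M$. For small $\eps$ we have $\zeta_n(\tG_n(\theta))=e^{i\theta}$. By \eqref{Theta}, the $H^1$ norm of $\zeta_n$ is bounded by a fixed power of $M$, independently of $\eps$.

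We next remove the normal derivative. Let $d$ be the signed distance to $\tG_n$, and extend the normal derivative $\partial_d\zeta_n$ from $\tG_n$ as a constant along normals. Subtract $d\,\chi(d/\kappa)\,\partial_d\zeta_n$ from $\zeta_n$. For small $\kappa$, this preserves oddness, the support, and the values on $\tG_n$, and it changes the $H^1$ norm by at most 1.

Let $Z_{n,\pm1}$ be the coefficients of Step 2 for the $n$-th loop, and set
\[
z=z^0+y,\qquad y=\sum_n\big(Z_{n,1}\,\zeta_n+Z_{n,-1}\,\overline{\zeta_n}\big).
\]
This family is adapted to all the $\tG_n$ at once. By \eqref{Zk} and the Gaussian bound in (R2), the last two terms of \eqref{perturb} for the old model are at most $CM^Ce^{-cM^2}\sqrt\ell$. Choose first $M$ large, then $\eps$ and $\kappa$ small, and finally the widths small. Subadditivity, \eqref{ringcost} and \eqref{ringvar} give \eqref{addrings}, as in Step 3.

\medskip
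\textbf{Step 6. Proof of statement (II).}
Index the terms of \eqref{band} by $i\ge1$, and normalize them so that $|q_i|^2=1/2$. Then $\tau(B)=\sum_i\int\beta_i/2\pi$. Set $E_i(\theta)=q_ie^{-i\theta}+\bar q_ie^{i\theta}$, and define $E_0$ in the same way from $q_0$. We have $|E_i|\le\sqrt2$ and $|E_0|=1$. Put $\kappa^2=\tau(B)/\rho\le1/8$. For distinct positive odd integers $k,l$, the loop
\begin{equation}\label{lissajous}
\Gamma(\theta)=M\big[\kappa E_i(k\theta)+E_0(l\theta)\big]
\end{equation}
lies in $\{M/2\le|x|\le3M/2\}$. At frequency $\alpha$, it produces peaks at the pair of frequencies $(\omega',\omega'')=(k\alpha,l\alpha)$ and at their opposites. We distribute these pairs according to the densities
\[
\mu_i(\omega',\omega'')=\frac{\rho}{M^2}\cdot\frac{\beta_i(\omega')}{2\pi\tau(B)}\cdot\frac{\beta_0(\omega'')}{2\pi},
\]
whose total mass is $\rho/M^2$. The marginals $\mu_i^{(1)}$ and $\mu_i^{(2)}$ of $\mu_i$ satisfy
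\begin{equation}\label{marginals}
2\pi M^2\kappa^2\mu_i^{(1)}=\beta_i,\qquad 2\pi M^2\sum_i\mu_i^{(2)}=\rho\beta_0 .
\end{equation}

Write $\mu_i$ as an integral, over the slope $t=\omega''/\omega'$, of measures carried by rays. The marginals become
\[
\mu_i^{(1)}(\omega)=\int\omega\,\mu_i(\omega,t\omega)\,dt,\qquad\mu_i^{(2)}(\omega)=\int\omega\,t^{-2}\mu_i(\omega/t,\omega)\,dt .
\]
Replace the integral in $t$ by a Riemann sum whose nodes are ratios $l/k$ of distinct positive odd integers. Such ratios are dense in $(0,\infty)$. Both marginals are then approximated uniformly, with supports in a fixed compact set.

On each of the finitely many rays retained, the variable $\alpha=\omega'/k$ has a continuous density $\nu$ with compact support. Apply Step 4 to this density and to the loop \eqref{lissajous}, with $\gamma$ so small that $|\Gamma'|<\gamma^{-1/2}$. By \eqref{riemann} and \eqref{marginals}, we obtain a finite sum
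\[
\sum_nw_n\Pi_{\Gamma^{(n)},\alpha_n,\gamma}=B+\rho B_0+o(1)\,\ell,\qquad\sum_nw_n=\rho/M^2+o(1),
\]
with errors as small as we wish. Adding the corresponding rings one at a time by Step 3 proves (II), and completes the proof of Proposition \ref{PropRings}. \qed

\begin{thebibliography}{99}
\small
\bibitem{ART} R. Azencott, P. Ren and I. Timofeyev, Parametric estimation from approximate data: non-Gaussian diffusions, \emph{J. Stat. Phys.} 161 (2015); arXiv:1501.05370.
\bibitem{BSS} B. M. Bibby, I. M. Skovgaard and M. S{\o}rensen, Diffusion-type models with given marginal distribution and autocorrelation function, \emph{Bernoulli} 11 (2005).
\bibitem{BKRS} V. I. Bogachev, N. V. Krylov, M. R\"ockner and S. V. Shaposhnikov, \emph{Fokker--Planck--Kolmogorov Equations}, American Mathematical Society, 2015.
\bibitem{CaiLin} G. Q. Cai and Y. K. Lin, Generation of non-Gaussian stationary stochastic processes, \emph{Phys. Rev. E} 54 (1996).
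\bibitem{CHC} X. Chen, L. P. Hansen and M. Carrasco, Nonlinearity and temporal dependence, \emph{J. Econometrics} 155 (2010).
\bibitem{Cramer} H. Cram\'er, On the theory of stationary random processes, \emph{Ann. of Math.} 41 (1940).
\bibitem{Doob} J. L. Doob, The elementary Gaussian processes, \emph{Ann. Math. Statist.} 15 (1944).
\bibitem{EK} S. N. Ethier and T. G. Kurtz, \emph{Markov Processes: Characterization and Convergence}, Wiley, 1986.
\bibitem{FP} A. Fannjiang and G. Papanicolaou, Convection enhanced diffusion for periodic flows, \emph{SIAM J. Appl. Math.} 54 (1994).
\bibitem{GHR} E. Gobet, M. Hoffmann and M. Rei{\ss}, Nonparametric estimation of scalar diffusions based on low frequency data, \emph{Ann. Statist.} 32 (2004).
\bibitem{Gyongy} I. Gy\"ongy, Mimicking the one-dimensional marginal distributions of processes having an It\^o differential, \emph{Probab. Theory Related Fields} 71 (1986).
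\bibitem{HST} L. P. Hansen, J. A. Scheinkman and N. Touzi, Spectral methods for identifying scalar diffusions, \emph{J. Econometrics} 86 (1998).
\bibitem{HL} W. K. Hayman and T. J. Lyons, Bases for positive continuous functions, \emph{J. London Math. Soc.} 42 (1990).
\bibitem{Khas} R. Khasminskii, \emph{Stochastic Stability of Differential Equations}, 2nd ed., Springer, 2012.
\bibitem{KLO} T. Komorowski, C. Landim and S. Olla, \emph{Fluctuations in Markov Processes}, Springer, 2012.
\bibitem{LP} A. Lindquist and G. Picci, \emph{Linear Stochastic Systems}, Springer, 2015.
\bibitem{MTV} A. J. Majda, I. Timofeyev and E. Vanden-Eijnden, A mathematical framework for stochastic climate models, \emph{Comm. Pure Appl. Math.} 54 (2001).
\bibitem{Nash} J. Nash, $C^1$ isometric imbeddings, \emph{Ann. of Math.} 60 (1954).
\bibitem{Nickl} R. Nickl, Consistent inference for diffusions from low frequency measurements, \emph{Ann. Statist.} 52 (2024); arXiv:2210.13008.
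\bibitem{SD} R. Schwank and M. Drton, Non-parametric recovery of causal diffusion mechanisms from steady-state observations, arXiv:2606.30467 (2026).
\end{thebibliography}

\end{document}
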